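# CellDICE: Minimax-Optimal Policy Gradient from a Realizable Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The AlgaeDICE theorem recovers the on-policy policy gradient from behavior-agnostic, off-policy data, provided that a value function and an occupancy ratio are optimized exactly, over all functions, at the population level. We determine what can be achieved from $n$ transitions when these two functions are only known to form one of $K$ candidate pairs. Let $H=1/(1-\gamma)$, let $W$ bound the ratio, and let rewards and scores be bounded by one. We prove that the minimax Euclidean error for the policy gradient is, up to universal constants,

$$
\sqrt H\,\min\Big\{1,\ \sqrt{\tfrac{HW}{n}}+p\log\tfrac ep\Big\},\qquad p=\min\Big\{1,\tfrac{HW\log K}{n}\Big\}.
$$

The number of candidates is thus absent from the $n^{-1/2}$ term. No completeness condition, matrix condition, or model for the derivatives of the two functions is needed. The upper bound also covers the $f$-regularized objective and approximate realizability. The lower bounds show that a model for each function is necessary even when the other is known exactly.

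## 1 Introduction

A learner that cannot run its current policy must obtain its policy gradients from logged experience. Nachum et al. (2019) showed that this is possible in principle without knowing how the experience was collected. Their objective, AlgaeDICE, is a Lagrangian in a value function $\nu$ and an occupancy ratio $\zeta$. At its saddle point, its derivative in the policy equals the on-policy gradient.

That theorem assumes unlimited data and unrestricted functions. In a large state space the functions must come from a limited class, and the natural assumption is *realizability*: the class contains the saddle point. Existing guarantees for off-policy gradients ask for more. They use Bellman completeness (Ni et al., 2022), linear classes with invertible moment matrices (Huang and Jiang, 2022), or models for the policy derivatives of both functions (Kallus and Uehara, 2020; Xu et al., 2021).

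Recent methods learn the ratio and the $Q$-function under realizability (van der Laan and Kallus, 2026; van der Laan et al., 2026), and their output can be substituted into the gradient formula. The resulting bound is linear in the errors of the learned functions. With $K$ candidates, those errors can be of order $\sqrt{\log K/n}$.

In this work, we give an estimator, CellDICE, that never selects a candidate and attains the minimax rate in sample size, horizon, coverage and class size simultaneously. For unit rewards and scores, the number of transitions needed for error $\varepsilon\le c\sqrt H$ is

$$
\Theta\Big(\frac{WH^2}{\varepsilon^2}+\frac{WH^{3/2}\log K}{\varepsilon}\log\frac{\sqrt H}{\varepsilon}\Big),
$$

whatever the number of states, actions or policy parameters.

The result rests on two facts. First, the data distributions that share a saddle point form a convex set, on which the gradient is linear. Second, the mean of any bounded function of an on-policy episode has a second-order expansion in the Hellinger distance between *off-policy transition* distributions, with a constant of order $HW$. A sequential game combines these facts so that $\log K$ is charged only to the second-order remainder. Our claims concern statistical error; the estimator is not computationally efficient in large state spaces.

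## 2 Background

We consider an MDP with finite, arbitrarily large state and action sets $S$ and $A$, initial distribution $\mu_0$, and discount $\gamma\in[0,1)$. Write $x=(s,a)$ and $y=(r,s')$, and let $T(y\mid x)$ be the law of the reward and next state. The target policy $\pi=\pi_\theta$ is positive and differentiable in $\theta$, with score $\psi(x)=\nabla_\theta\log\pi_\theta(a\mid s)$. Its Bellman operator and transpose are

$$
\mathcal B\nu(x)=\mathbb E[r+\gamma\nu(s',a')\mid x],\qquad
\mathcal B^\top\rho(s',a')=\pi(a'|s')\Big[(1-\gamma)\mu_0(s')+\gamma\sum_xT(s'|x)\rho(x)\Big],
$$

where $a'\sim\pi(s')$. The normalized occupancy $d^\pi$ is the fixed point of $\mathcal B^\top$.

The data are $n$ independent copies $Z_1,\dots,Z_n$ of $z=(x,y,s_0)$, with $x\sim d^{\mathcal D}$, $y\sim T(\cdot\mid x)$ and $s_0\sim\mu_0$. All three distributions are unknown. Put $w=d^\pi/d^{\mathcal D}$, with $0/0=0$. For $\alpha\in\mathbb R$, the regularized return is

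$$
J_\alpha(\theta)=\mathbb E_{d^\pi}[r]-\alpha\,\mathbb E_{d^{\mathcal D}}[f(w)],
$$

and the AlgaeDICE Lagrangian is

$$
L(\nu,\zeta;\pi)=(1-\gamma)\mathbb E_{\mu_0\pi}[\nu]+\mathbb E_{d^{\mathcal D}}[\zeta(\mathcal B\nu-\nu)-\alpha f(\zeta)].
$$

Let $\nu^*$ be the $Q$-function of $\pi$ for the reward $r-\alpha f'(w)$. Nachum et al. (2019, Theorems 2 and 4) show that $(\nu^*,w)$ solves the inner problem and that $\nabla_\theta L$ at this pair equals

$$
g:=\nabla_\theta J_\alpha(\theta)=\mathbb E_{d^\pi}[\nu^*\psi]. \tag{1}
$$

Our goal is to estimate $g$. The case $\alpha=0$ is the ordinary policy gradient.

Restricting the Lagrangian to realizable classes does not achieve this. Since $L(\nu,w;\pi)$ is constant in $\nu$, every $\nu$ is optimal when the ratio class is $\{w\}$. The resulting gradient $\mathbb E_{d^\pi}[\nu\psi]$ can then be wrong even with infinite data.

## 3 CellDICE via Convex Sets of Distributions

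We first describe the estimator and the reasoning behind it. Section 4 gives the assumptions, parameter values and formal results. For now, $R$ bounds the regularized reward, $G$ bounds the score, and $\eta\ge0$ is an approximation tolerance.

We round each observed reward at random to $\pm R_{\max}$, preserving its mean. This leaves $\nu^*$, $w$ and $g$ unchanged and makes the set $\mathcal Z$ of observations finite.

### 3.1 The Cell of a Candidate

Any distribution $P$ on $\mathcal Z$ determines a marginal $D$ for $x$, a kernel $T$ and an initial distribution $\mu_0$. Where $D(x)=0$, we fix $T(\cdot\mid x)$ arbitrarily. These in turn determine operators $\mathcal B_P,\mathcal B_P^\top$ and an occupancy $d_P$. We do not require $s_0$ to be independent of $(x,y)$ under $P$.

The *cell* $\mathcal P_k$ of a candidate $(\nu_k,\zeta_k)$ is the set of all $P$ with

$$
\big\|\mathcal B_P^\top(\zeta_kD)-\zeta_kD\big\|_1\le2\eta,\qquad
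\big\|\zeta_kD\,\big(\mathcal B_P\nu_k-\alpha f'(\zeta_k)-\nu_k\big)\big\|_1\le9RH\eta. \tag{2}
$$

Both vectors in (2) are linear in $P$, because $D(x)T(y\mid x)$ is a marginal of $P$. Each cell is therefore compact and convex. When $\eta=0$, the gradient on $\mathcal P_k$ is the linear functional $\mathbb E_P[\ell_k]$, where

$$
\ell_k(z)=\zeta_k(x)\nu_k(x)\psi(x).
$$

### 3.2 Estimating the Gradient without Selecting a Cell

If the correct index $k$ were known, we would average $\ell_k(Z_i)$. Instead we average statistics $\phi_i(Z_i)$, chosen so that their sum tracks $\sum_i\ell_k(Z_i)$ for whichever $k$ is correct.

For each $k$ we keep a tracking error $U_k$, initially $0$, and a weight $p_k$, initially $1/K$. Given $\beta,\lambda>0$, round $i$ chooses a vector-valued function $\phi$ on $\mathcal Z$ and a map $q$ from $\mathcal Z$ to positive probability vectors on $[K]$. They minimize the convex objective

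$$
V(\phi,q)=\max_{k,\ P\in\mathcal P_k}\mathbb E_P\Big[\frac{\langle U_k,\phi-\ell_k\rangle}{\sqrt{\beta^2+\|U_k\|^2}}+\frac{\|\phi-\ell_k\|^2}{2\beta}-\lambda\log\frac{q_k}{p_k}\Big]. \tag{3}
$$

Call the solution $(\phi_i,q_i)$. We then read $Z_i$ and update

$$
U_k\leftarrow U_k+\phi_i(Z_i)-\ell_k(Z_i),\qquad p_k\leftarrow q_{i,k}(Z_i).
$$

The output is $\hat g=\frac1n\sum_i\phi_i(Z_i)$.

The first two terms of (3) bound the growth of the tracking error. The third permits such growth when the weight of the cell increases. The logarithm of a weight can increase by at most $\log K$ over the whole run.

### 3.3 Connection to REINFORCE

An *episode* $(x_0,y_0,\dots,x_N,y_N)$ is obtained by running $\pi$ from $\mu_0$ and stopping after each transition with probability $1-\gamma$. We write $\mathbb P$ for its law in the MDP determined by $P$, and $\Psi=\sum_{t\le N}\psi(x_t)$ for its total score. As in REINFORCE (Williams, 1992), the gradient is the mean of

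$$
\Psi\cdot\big(r_N-\alpha f'(w(x_N))\big).
$$

The root mean square of this variable is at most

$$
\sigma:=RG\sqrt H.
$$

Our leading error term will be $\sigma\sqrt{HW/n}$. This is the bound that REINFORCE gives for $n/(HW)$ on-policy episodes.

## 4 A Minimax View of CellDICE

We now state the results formally; the proofs are in Appendix A. The notation $\lesssim$ hides universal constants only.

**Assumption 1 (Bounded rewards and scores).** $|r|\le R_{\max}$ and $\|\psi(x)\|\le G$, where $\|\cdot\|$ is the Euclidean norm.

**Assumption 2 (Bounded ratio).** $d^\pi\le W d^{\mathcal D}$. In particular, $W\ge1$.

**Assumption 3 (Regularity of $f$).** The function $f$ is $C^1$ on $[0,W]$ and $C^3$ on $(0,W]$, and

$$
\kappa:=\sup_{0<u\le W}\big(|f'(u)|+u|f''(u)|+u^2|f'''(u)|\big)<\infty.
$$

Set $R=R_{\max}+|\alpha|\kappa$. Assumption 3 is not needed when $\alpha=0$. It holds for $f(u)=|u|^p/p$ with any $p>1$, and $\kappa=2W$ for $p=2$.

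**Assumption 4 (Realizability up to $\eta$).** We are given $\eta\ge0$ and $K\ge2$ pairs $(\nu_k,\zeta_k)$ with $|\nu_k|\le RH$ and $0\le\zeta_k\le W$. For some unknown $k^*$,

$$
\mathbb E_{d^{\mathcal D}}|\zeta_{k^*}-w|\le\eta,\qquad \mathbb E_{d^\pi}|\nu_{k^*}-\nu^*|\le RH\eta.
$$

Our first result is the expansion that makes the value of (3) small. Let $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Call $(P,\zeta)$ *$\iota$-consistent* if $0\le\zeta\le W$ and $\|d_P-\zeta D\|_1\le\iota$. For two such pairs, put

$$
\Lambda=HW\,h^2(P,P')+H\iota. \tag{4}
$$

**Theorem 1 (Second-order expansion).** *Let $(P,\zeta)$ be $\iota$-consistent, and let $F$ be a vector-valued function of an episode with $\|F\|\le B$. There is a function $\phi_F$ of a single observation such that, for every $\iota$-consistent $(P',\zeta')$,*

$$
\big\|\mathbb E_{P'}\phi_F-\mathbb E_{\mathbb P'}F\big\|\lesssim B\Lambda,\qquad
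\mathbb E_{P'}\|\phi_F\|^2\lesssim HW\big(\mathbb E_{\mathbb P}\|F\|^2+B^2\Lambda\big).
$$

Define $\omega(u)=u\log(e/u)$ for $0<u\le1$, with $\omega(0)=0$ and $\omega(u)=1$ for $u>1$. Let

$$
\delta=\frac{HW\log K}{n}+H^2\eta.
$$

If $\delta\ge1$, CellDICE returns $0$. Otherwise it uses

$$
B=2\sigma\log(e/\delta),\qquad\beta=\sigma\sqrt{nHW}+BHW,\qquad\lambda=c_0BHW, \tag{5}
$$

where $c_0$ is a sufficiently large universal constant, and it minimizes (3) to within $\sigma/n$.

**Theorem 2 (Gradient from a realizable saddle point).** *Under Assumptions 1–4, for every $\alpha\in\mathbb R$ and $n\ge1$,*

$$
\mathbb E\|\hat g-g\|\ \lesssim\ RG\sqrt H\Big[\sqrt{\frac{HW}{n}}+\omega\Big(\frac{HW\log K}{n}\Big)+H\,\omega(H\eta)\Big].
$$

With $\eta=0$ and $n\to\infty$, this recovers the exact gradient (1) from any finite class that contains the saddle point. The first two terms cannot be improved.

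**Theorem 3 (Lower bounds).** *Let $\alpha=\eta=0$, $H\ge2$, $K\ge2$ and $n\ge1$. In each case below there are a one-parameter policy, a list of at most $K$ candidates, and a family of instances satisfying Assumptions 1–4 for which the stated bound holds for every estimator. The rewards are deterministic, and the rewards, $\mu_0$ and $d^{\mathcal D}$ are known.*

*(i) For $W\ge1$, with all instances sharing the same ratio $w$,*

$$
\max\ \mathbb E|\hat g-g|\ \gtrsim\ \sigma\min\Big\{1,\sqrt{\tfrac{HW}n}+\omega\big(\tfrac{HW\log K}n\big)\Big\}.
$$

*(ii) For $W\ge2$, with all instances sharing the same value function $\nu^*$,*

$$
\max\ \mathbb E|\hat g-g|\ \gtrsim\ \sigma\min\Big\{1,\sqrt{\tfrac{HW}n}+\tfrac{HW\log K}n\Big\}.
$$

The estimator $0$ has error at most $\sigma$. Theorems 2 and 3(i) therefore give the minimax rate stated in the abstract for all $\gamma\ge1/2$, including its logarithm.

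**Remark (values and gradients):** The unregularized return can be estimated at rate $n^{-1/2}$ from $w$ alone or from $\nu^*$ alone. By Theorem 3, the gradient requires $n\gtrsim HW\log K$ in both cases. Letting $K$ grow shows that neither function alone permits uniformly consistent gradient estimation. For a known ratio, this holds even with on-policy transitions ($W=1$).

**Remark (infinite classes):** For realizable bounded classes of values and ratios, take as candidates all pairs from sup-norm covers of radii $RH\eta$ and $\eta$, with $\eta=1/(H^2n)$. The last term of Theorem 2 is then absorbed by the first, and $\log K$ is the sum of the two metric entropies.

**Remark (scope):** We treat a fixed policy, independent samples and $\gamma<1$. Optimality is claimed for $\alpha=\eta=0$. The program (3) has variables for every possible observation, so its size grows with $|S|$, $|A|$ and $K$.

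## 5 Related Work

Huang and Jiang (2022) analyze the gradient of a doubly regularized AlgaeDICE-type objective. They use linear classes with nonsingular moment matrices, and their bound contains condition numbers and a regularization bias. Ni et al. (2022) obtain statistically optimal gradients by fitted iteration under completeness.

Kallus and Uehara (2020) derive the efficiency bound for finite-horizon off-policy gradients. They attain it using estimates of $Q$, $w$, $\nabla Q$ and $\nabla w$, and prove consistency when only $Q$ and $w$ are estimated correctly. Xu et al. (2021) build a discounted actor-critic on a similar correction. Theorem 2 obtains a second-order effect of the function class with no model for either derivative. It is a worst-case, finite-sample result and does not assert instance-wise efficiency. Debiasing without a model for the correcting weights has a precedent in regression (Hirshberg and Wager, 2021).

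The work closest in its assumptions is by van der Laan and Kallus (2026) and van der Laan et al. (2026). They use contraction properties to fit or select ratios and $Q$-functions without completeness. Their targets are these functions and the policy value, and their methods are far more practical than ours. Jiang and Huang (2020) and Zhan et al. (2022) use realizability of Lagrangian variables to bound values and policy suboptimality.

Our techniques have several sources. Linear functionals on unions of convex sets were studied by Cai and Low (2004) and by Juditsky and Nemirovski (2018). In that generality, a factor growing with the number of sets multiplies the leading term; Theorem 1 is what removes it here. Choosing an update by convex optimization and bounding its value through mutual information follows Lattimore and György (2021) and Xu and Zeevi (2023). The tracking potential follows Blackwell (1956). The hidden layer in our lower bounds adapts the planted-subset idea of Foster et al. (2022). We add a random walk to obtain the horizon dependence and the logarithm.

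## 6 Conclusion

Realizability of the AlgaeDICE saddle point and coverage of the current policy suffice to estimate the on-policy gradient from off-policy transitions. We determined the minimax rate and showed that the function class enters only through a second-order term. We leave open whether a computationally efficient method attains the same rate.

# Appendix

## A Proof Details

We use two published results.

- **Pinelis (1994, Theorem 3.5).** A sum of $m$ martingale differences in Euclidean space, each of norm at most $G$, has norm at least $u$ with probability at most $2e^{-u^2/(2mG^2)}$.
- **Sion (1958).** If a continuous function is convex in a variable ranging over a convex set and concave in a variable ranging over a compact convex set, then the infimum and maximum can be exchanged.

The function $\omega$ is nondecreasing and concave with $\omega(0)=0$. Hence it is subadditive, and $\omega(cu)\le c\,\omega(u)$ for $c\ge1$.

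### A.1 Preliminary Lemmas

**Lemma 1 (Episodes).** *For any $P$, the following hold under $\mathbb P$.*

*(a) $x_N\sim d_P$ and $\mathbb E\sum_{t\le N}\mathbf 1\{x_t=x\}=Hd_P(x)$.*

*(b) If $Q_u$ is the $Q$-function of a reward $u(x)$, then $\mathbb E[\Psi u(x_N)]=\mathbb E_{d_P}[Q_u\psi]$.*

*(c) $\mathbb E\|\Psi\|^2\le G^2H$. For $\delta\in(0,1]$,*

$$
\mathbb E\big(\|\Psi\|-2G\sqrt H\log(e/\delta)\big)_+\le4G\sqrt H\,\delta.
$$

*(d) If $0\le Y\le1$, then $\mathbb E[\|\Psi\|Y]\le6G\sqrt H\,\omega(\mathbb EY)$.*

*Proof.* We may take $N$ independent of an infinite trajectory, with $\Pr(N\ge t)=\gamma^t$. This gives (a). Given $t\le N$ and the history through $x_t$, the mean of $u(x_N)$ is $(1-\gamma)Q_u(x_t)$. Summing over $t$ and using (a) gives (b).

The scores are martingale differences and $\mathbb E(N+1)=H$, which gives the second moment. By Pinelis's inequality, for $u>0$,

$$
\Pr(\|\Psi\|>uG\sqrt H)\le\Pr(N+1>uH)+2e^{-u/2}\le e^{1-u}+2e^{-u/2}\le5e^{-u/2}.
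$$

Integrating over $u\ge2\log(e/\delta)$ proves (c). For (d), split $\|\Psi\|$ at the threshold in (c) with $\delta=\mathbb EY$. ∎

By (b) and (c), $\|g\|\le\sigma$.

We use the standard facts that $h$ does not increase under marginalization, $\|P-P'\|_1\le2h$, and $h^2\le\mathrm{KL}$.

**Lemma 2 (Hellinger distance).** *Let $h=h(P,P')$.*

*(a) If $P(x,y)=D(x)T(y|x)$, $P'(x,y)=D'(x)T'(y|x)$ and $h_x=h(T(\cdot|x),T'(\cdot|x))$, then $\sum Dh_x^2\le4h^2$ and $\sum D'h_x^2\le4h^2$.*

*(b) $\mathbb E_{P'}\|\phi\|^2\le2\mathbb E_P\|\phi\|^2+2h^2\sup\|\phi\|^2$.*

*Proof.* For (a), take $\ell_2$ norms in

$$
\sqrt D(\sqrt T-\sqrt{T'})=(\sqrt{DT}-\sqrt{D'T'})+(\sqrt{D'}-\sqrt D)\sqrt{T'}
$$

and use symmetry. For (b), use $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$. ∎

**Lemma 3 (The regularizer).** *For $u,v\in[0,W]$, reading $uf''(u)$ as $0$ at $u=0$,*

$$
v|f'(v)-f'(u)|\le4\kappa|v-u|,\qquad v\big(f'(v)-f'(u)\big)^2\lesssim\kappa^2(\sqrt v-\sqrt u)^2,
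$$

$$
\big|v(f'(v)-f'(u))-uf''(u)(v-u)\big|\lesssim\kappa(\sqrt v-\sqrt u)^2.
$$

*Proof.* Suppose $0<u/2\le v\le2u$. Between $u$ and $v$ we have $|f''|\le2\kappa/u$ and $|f'''|\le4\kappa/u^2$. Also $(v-u)^2/u\lesssim(\sqrt v-\sqrt u)^2$. The mean value theorem gives the first two bounds. The expression in the third equals

$$
v\big[f'(v)-f'(u)-f''(u)(v-u)\big]+f''(u)(v-u)^2,
$$

so Taylor's theorem gives that bound.

In all other cases, $|v-u|\ge\frac12\max(u,v)$ and $(\sqrt v-\sqrt u)^2\gtrsim\max(u,v)$. The bounds then follow from $|f'|\le\kappa$ and $|uf''(u)|\le\kappa$. ∎

### A.2 Proof of Theorem 1

Write $d=d_P$, $d'=d_{P'}$ and $h=h(P,P')$, and define $h_x$ as in Lemma 2.

**Construction.** Let $\mathcal G_t$ record the history through $x_t$ if $t\le N$, and the finished episode otherwise. Define $M_t$ as the mean of $F$ when this history is continued using the kernel $T$. This defines $M_t$ on every history, including those of $\mathbb P$-probability zero. In the same way, define $M_{\rm in}(s_0)$ from the initial state, and $M_t^+(y)$ from the history extended by $y_t=y$.

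Let $I_t(y)=M_t^+(y)-M_t$ for $t\le N$. Then $\|I_t\|\le2B$ and $\sum_yT(y|x_t)I_t(y)=0$. Set

$$
b_t=\sum_yT'(y|x_t)I_t(y),\qquad v_t^2=\sum_yT(y|x_t)\|I_t(y)\|^2,\qquad h_t=h_{x_t},
$$

with all three equal to zero for $t>N$.

Actions and stopping decisions have the same conditional laws under $\mathbb P$ and $\mathbb P'$. Hence $\mathbb E_{\mathbb P'}[M_{t+1}\mid\mathcal G_t]=M_t+b_t$. Since $\sum_t\|b_t\|\le2B(N+1)$ is integrable,

$$
\mathbb E_{\mathbb P'}[F\mid\mathcal G_t]=M_t+\mathbb E_{\mathbb P'}\Big[\sum_{j\ge t}b_j\,\Big|\,\mathcal G_t\Big],\qquad
\mathbb E_{\mathbb P'}F=\mathbb E_{\mu_0'}M_{\rm in}+\mathbb E_{\mathbb P'}\sum_tb_t. \tag{6}
$$

Orthogonality of martingale increments under $\mathbb P$ gives

$$
\mathbb E_{\mathbb P}\Big[\sum_{j\ge t}v_j^2\,\Big|\,\mathcal G_t\Big]\le\mathbb E_{\mathbb P}\big[\|F\|^2\mid\mathcal G_t\big]\le B^2. \tag{7}
$$

Now average the increments over visits to $x$:

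$$
u(x,y)=\frac{\mathbb E_{\mathbb P}\sum_{t\le N}\mathbf 1\{x_t=x\}I_t(y)}{Hd(x)},\qquad
\phi_F(z)=M_{\rm in}(s_0)+H\zeta(x)u(x,y),
$$

with $u(x,\cdot)=0$ if $d(x)=0$. This function does not depend on $(P',\zeta')$.

**Second moment.** We have $\|u\|\le2B$, so $\|\phi_F\|\le3BHW$. Jensen's inequality and (7) give

$$
H\sum_xd(x)\sum_yT(y|x)\|u(x,y)\|^2\le\mathbb E_{\mathbb P}\|F\|^2.
$$

Using $\zeta^2D\le W(d+|\zeta D-d|)$, we obtain

$$
\mathbb E_P\|\phi_F\|^2\lesssim HW\big(\mathbb E_{\mathbb P}\|F\|^2+B^2H\iota\big).
$$

Lemma 2(b) now proves the second claim of the theorem.

**Distance between episodes.** By consistency, Lemmas 1(a) and 2(a), and $h_x^2\le2$,

$$
\mathbb E_{\mathbb P}\sum_th_t^2=H\sum_xd(x)h_x^2\le4HWh^2+2H\iota\le4\Lambda. \tag{8}
$$

The same bound holds under $\mathbb P'$.

On $\mathcal G_0$, the squared Hellinger distance between $\mathbb P$ and $\mathbb P'$ is $h^2(\mu_0,\mu_0')\le h^2$. Passing from $\mathcal G_t$ to $\mathcal G_{t+1}$ adds $\sum\sqrt{\mathbb P\mathbb P'}\,h_t^2$, where the sum is over atoms of $\mathcal G_t$. Since $\sqrt{\mathbb P\mathbb P'}\le(\mathbb P+\mathbb P')/2$ and episodes are almost surely finite,

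$$
h^2(\mathbb P,\mathbb P')\le h^2+4\Lambda\le5\Lambda. \tag{9}
$$

**Bias.** Let $\bar u(x)=\sum_yT'(y|x)u(x,y)$. Then $H\sum d\,\bar u=\mathbb E_{\mathbb P}\sum_tb_t$, so (6) yields

$$
\mathbb E_{P'}\phi_F-\mathbb E_{\mathbb P'}F=H\sum_x(\zeta D'-d)\,\bar u-(\mathbb E_{\mathbb P'}-\mathbb E_{\mathbb P})\sum_tb_t. \tag{10}
$$

The function $u(x,\cdot)$ has mean zero under $T$, so $\|\bar u(x)\|\le\min\{2B,4Bh_x\}$. By Cauchy–Schwarz and Lemma 2(a),

$$
\sum|D'-D|\,h_x=\sum|\sqrt{D'}-\sqrt D|(\sqrt{D'}+\sqrt D)\,h_x\le4h^2.
$$

The first term of (10) therefore has norm at most $16BHWh^2+2BH\iota\lesssim B\Lambda$.

For the second term, define $\xi_t=(\mathbb P'-\mathbb P)/(\mathbb P'+\mathbb P)$ on the atoms of $\mathcal G_t$, and let $\xi_t^*=\max_{j\le t}|\xi_j|\le1$. Under $(\mathbb P+\mathbb P')/2$, the process $\xi_t$ is a martingale with second moment at most $h^2(\mathbb P,\mathbb P')$. Doob's $L^2$ inequality and (9) give

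$$
\mathbb E_{\mathbb P}(\xi_\infty^*)^2+\mathbb E_{\mathbb P'}(\xi_\infty^*)^2\le40\Lambda. \tag{11}
$$

Let $\tau=\inf\{t:\xi_t>1/2\}$. For $t<\tau$, the likelihood ratio $L_t=(1+\xi_t)/(1-\xi_t)$ is finite and $|L_t-1|\le4|\xi_t|$. For $t\ge\tau$, we have $1\le2\xi_t^*$. Thus $|L_t\mathbf 1\{t<\tau\}-1|\le4\xi_t^*$ for all $t$. Applying (6) on each event $\{\tau=j\}$ gives

$$
(\mathbb E_{\mathbb P'}-\mathbb E_{\mathbb P})\sum_tb_t
=\mathbb E_{\mathbb P'}\big[\mathbf 1\{\tau<\infty\}(F-M_\tau)\big]
+\sum_t\mathbb E_{\mathbb P}\big[(L_t\mathbf 1\{t<\tau\}-1)b_t\big]. \tag{12}
$$

The first term has norm at most $8B\,\mathbb E_{\mathbb P'}(\xi^*_\infty)^2\lesssim B\Lambda$.

The identity $T'-T=2\sqrt T(\sqrt{T'}-\sqrt T)+(\sqrt{T'}-\sqrt T)^2$ gives $\|b_t\|\le2v_th_t+2Bh_t^2$. Consequently,

$$
\xi_t^*\|b_t\|\le(\xi_t^*)^2v_t^2/B+3Bh_t^2.
$$

With $\xi^*_{-1}=0$, summation by parts and (7) give

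$$
\mathbb E_{\mathbb P}\sum_t(\xi_t^*)^2v_t^2
=\mathbb E_{\mathbb P}\sum_j\big[(\xi_j^*)^2-(\xi_{j-1}^*)^2\big]\sum_{t\ge j}v_t^2
\le B^2\,\mathbb E_{\mathbb P}(\xi_\infty^*)^2.
$$

By (8) and (11), the second term of (12) is also $O(B\Lambda)$. ∎

### A.3 From Episodes to Gradients

Define

$$
g(P,\zeta)=\mathbb E_{\mathbb P}\big[\Psi\,\big(r_N-\alpha f'(\zeta(x_N))\big)\big].
$$

Theorem 1 does not apply directly, because $\Psi$ is unbounded and the reward depends on $\zeta$. The next lemma handles both points.

**Lemma 4.** *Let $\delta\in(0,1]$ and $B=2\sigma\log(e/\delta)$. For each $\iota$-consistent $(P,\zeta)$ there is a function $\phi$ such that, for every $\iota$-consistent $(P',\zeta')$,*

$$
\|\mathbb E_{P'}\phi-g(P',\zeta')\|\lesssim B\Lambda+\sigma\delta,\qquad
\mathbb E_{P'}\|\phi\|^2\lesssim HW(\sigma^2+B^2\Lambda).
$$

*Proof.* Let $\bar\Psi$ be the projection of $\Psi$ onto the ball of radius $B/R$. Let $m(x)$ and $m'(x)$ be its means given $x_N=x$ under $\mathbb P$ and $\mathbb P'$, using arbitrary conditional laws on null events. Put

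$$
c=\alpha\zeta f''(\zeta)\,m,\qquad F=\bar\Psi\big(r_N-\alpha f'(\zeta(x_N))\big)-c(x_N),\qquad\phi=\phi_F+\zeta(x)c(x).
$$

The definition of $R$ gives $\|F\|\le B$ and $\|c\|\le B$. Lemma 1(c) and Jensen's inequality give $\sum d\|c\|^2\le\sigma^2$ and $\mathbb E_{\mathbb P}\|F\|^2\le4\sigma^2$. Moreover, $\mathbb E_P\|\zeta c\|^2\le W(\sigma^2+B^2\iota)$ and $\|\zeta c\|\le WB$. The second-moment bound follows from Theorem 1 and Lemma 2(b).

Let $\bar g$ be $g(P',\zeta')$ with $\bar\Psi$ in place of $\Psi$. Lemma 1(c) gives $\|\bar g-g(P',\zeta')\|\le4\sigma\delta$. Set $\Delta=\alpha(f'(\zeta')-f'(\zeta))$, so that $|\Delta|\le2R$. Since $\bar g=\mathbb E_{\mathbb P'}F+\sum d'c-\sum d'm'\Delta$,

$$
\begin{aligned}
\bar g-\mathbb E_{\mathbb P'}F-\sum D'\zeta c
={}&-\sum d'(m'-m)\Delta+\sum(d'-\zeta'D')(c-m\Delta)\\
&+\sum D'm\big[\alpha\zeta f''(\zeta)(\zeta'-\zeta)-\zeta'\Delta\big].
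\end{aligned}\tag{13}
$$

Let $\Gamma=\sum D'(\sqrt{\zeta'}-\sqrt\zeta)^2$. Apply the triangle inequality to the square roots of $\zeta'D'$, $d'$, $d$, $\zeta D$ and $\zeta D'$, in that order. With (9), this gives

$$
\sqrt\Gamma\le2\sqrt\iota+h(d,d')+\sqrt W\,h(D,D')\lesssim\sqrt\Lambda.
$$

By Lemma 3, the third term of (13) is $O(B\Gamma)=O(B\Lambda)$, and $\sum d'\Delta^2\lesssim R^2(\Gamma+\iota)\lesssim R^2\Lambda$.

Apply Lemma 2(a) to the joint laws of $x_N$ and the episode. With (9), this gives $\sum d'\|m'-m\|^2\lesssim(B/R)^2\Lambda$. By Cauchy–Schwarz, the first term of (13) is $O(B\Lambda)$. The second has norm at most $3B\iota$. Finally, Theorem 1 replaces $\mathbb E_{\mathbb P'}F$ by $\mathbb E_{P'}\phi_F$ at a cost of $O(B\Lambda)$. ∎

**Lemma 5 (Cells).** *Suppose $H\eta\le1$.*

*(a) The true law $P^*$ lies in $\mathcal P_{k^*}$, and $\|\mathbb E_{P^*}\ell_{k^*}-g\|\le2RGH\eta$.*

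*(b) If $P\in\mathcal P_k$, then $(P,\zeta_k)$ is $2H\eta$-consistent, and*

$$
\mathbb E_P\|\ell_k\|^2\le3HW\sigma^2,\qquad\|\mathbb E_P\ell_k-g(P,\zeta_k)\|\lesssim\sigma H\omega(H\eta).
$$

*Proof.* Write $\mathrm{res}=\mathcal B_P\nu_k-\alpha f'(\zeta_k)-\nu_k$, so that $|\mathrm{res}|\le3RH$.

(a) Take $P=P^*$ and $k=k^*$. The induced kernel equals the true kernel on the support of $D$, which contains the support of $d^\pi$. We have $\|\zeta_kD-d^\pi\|_1\le\eta$. The map $\mathcal B^\top$ is a $\gamma$-contraction in $\ell_1$ with fixed point $d^\pi$, so the first constraint in (2) holds.

For the second, subtract $\mathcal B\nu^*-\alpha f'(w)-\nu^*=0$ from $\mathrm{res}$. The one-step image of $d^\pi$, multiplied by $\gamma$, is at most $d^\pi$. Lemma 3 therefore gives

$$
\mathbb E_{d^\pi}|\mathrm{res}|\le2\,\mathbb E_{d^\pi}|\nu_k-\nu^*|+4R\eta\le6RH\eta.
$$

Replacing $d^\pi$ by $\zeta_kD$ adds at most $3RH\eta$. The bound on $\mathbb E_{P^*}\ell_k-g$ follows by replacing $\zeta_kD$ with $d^\pi$, and then $\nu_k$ with $\nu^*$.

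(b) Contraction and (2) give $\|d_P-\zeta_kD\|_1\le2H\eta$. Thus $\sum\zeta_kD\le3$, and $\mathbb E_P\|\ell_k\|^2\le3W(RHG)^2=3HW\sigma^2$.

The $Q$-function of the reward $\mathrm{res}$ is the $Q$-function of $r-\alpha f'(\zeta_k)$ minus $\nu_k$. By Lemma 1(b),

$$
g(P,\zeta_k)-\mathbb E_{d_P}[\nu_k\psi]=\mathbb E_{\mathbb P}[\Psi\,\mathrm{res}(x_N)].
$$

We have $\mathbb E_{d_P}|\mathrm{res}|\le9RH\eta+6RH^2\eta$. Lemma 1(d) with $Y=|\mathrm{res}(x_N)|/(3RH)$ bounds the right side by $18\sigma H\omega(5H\eta)$. Finally, $\|\mathbb E_{d_P}[\nu_k\psi]-\mathbb E_P\ell_k\|\le2RGH^2\eta\le2\sigma H\omega(H\eta)$. ∎

### A.4 Proof of Theorem 2

Since $\omega(\delta)\le\omega(HW\log K/n)+H\omega(H\eta)$, it suffices to bound the error by a constant multiple of

$$
\mathcal E=\sigma\big[\sqrt{HW/n}+\omega(\delta)+H\omega(H\eta)\big].
$$

If $\delta\ge1$, this follows from $\|g\|\le\sigma$. Assume $\delta<1$. Then $H\eta<1$ and $B\delta=2\sigma\omega(\delta)$.

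**The value of one round.** We claim that $\inf V\lesssim\mathcal E$ for all $(U_k)$ and all positive probability vectors $(p_k)$.

Consider the joint laws $\rho_kP_k(z)$ on $[K]\times\mathcal Z$ with $P_k\in\mathcal P_k$ whenever $\rho_k>0$. They form a compact convex set, because the cells are compact and convex. The maximum in (3) equals the maximum of the expected integrand over this set. That expectation is linear in the joint law and convex in $(\phi,q)$. By Sion's theorem, it suffices to find a good $(\phi,q)$ for each fixed joint law.

Let $\bar P=\sum_k\rho_kP_k$ and $\mathcal I=\sum_k\rho_k\mathrm{KL}(P_k\|\bar P)$. The choice $q_k(z)=\rho_kP_k(z)/\bar P(z)$, arbitrary where $\bar P(z)=0$, gives

$$
\sum_k\rho_k\,\mathbb E_{P_k}\log(q_k/p_k)=\mathrm{KL}(\rho\|p)+\mathcal I\ge\mathcal I.
$$

Mixing $q$ with the uniform vector makes it positive at an arbitrarily small cost.

Among indices with $\rho_j>0$, let $j$ minimize $h(P_j,\bar P)$. Then

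$$
\sum_k\rho_kh^2(P_j,P_k)\le4\sum_k\rho_kh^2(P_k,\bar P)\le4\mathcal I.
$$

Take $\phi$ from Lemma 4 for $(P_j,\zeta_j)$, with $\iota=2H\eta$. Let $\Lambda_k=HWh^2(P_j,P_k)+2H^2\eta$. Lemmas 4 and 5(b), together with (5), give

$$
\|\mathbb E_{P_k}(\phi-\ell_k)\|\lesssim B\Lambda_k+\sigma\delta+\sigma H\omega(H\eta),
$$

$$
\frac{\mathbb E_{P_k}\|\phi-\ell_k\|^2}{2\beta}\lesssim\frac{HW(\sigma^2+B^2\Lambda_k)}{\beta}\le\sigma\sqrt{HW/n}+B\Lambda_k.
$$

The vector multiplying $\phi-\ell_k$ in (3) has norm at most one, and $BH^2\eta\le B\delta\le2\mathcal E$. Averaging over $k$ bounds the expected integrand by

$$
c_1\mathcal E+c_1BHW\,\mathcal I-\lambda\mathcal I,
$$

where $c_1$ is universal and does not depend on $c_0$. Taking $c_0\ge c_1$ proves the claim.

**Summing the rounds.** Let $\Phi(U)=\sqrt{\beta^2+\|U\|^2}$. Concavity of the square root gives

$$
\Phi(U+v)\le\Phi(U)+\frac{\langle U,v\rangle}{\Phi(U)}+\frac{\|v\|^2}{2\beta}.
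$$

The pair $(\phi_i,q_i)$ depends only on earlier observations, and $P^*\in\mathcal P_{k^*}$. Hence the conditional expected increase of $\Phi(U_{k^*})-\lambda\log p_{k^*}$ in round $i$ is at most

$$
V(\phi_i,q_i)\le c_1\mathcal E+\sigma/n\lesssim\mathcal E.
$$

This potential starts at $\beta+\lambda\log K$ and is always at least $\|U_{k^*}\|$. After $n$ rounds,

$$
\mathbb E\Big\|\hat g-\frac1n\sum_i\ell_{k^*}(Z_i)\Big\|
\lesssim\frac{\beta+\lambda\log K}{n}+\mathcal E
\lesssim\sigma\sqrt{HW/n}+B\delta+\mathcal E\lesssim\mathcal E.
$$

By Lemma 5 and independence,

$$
\mathbb E\Big\|\frac1n\sum_i\ell_{k^*}(Z_i)-g\Big\|\le\sigma\sqrt{3HW/n}+2RGH\eta\lesssim\mathcal E.
$$

The triangle inequality completes the proof. ∎

### A.5 Proof of Theorem 3

By rescaling rewards and $\theta$, assume $R_{\max}=G=1$. The actions are $\pm1$, and $\pi_\theta(a|s)=(1+\theta a)/2$ at every state. We estimate the gradient at $\theta=0$, where $\psi(s,a)=a$. Two absorbing states $z_{+1}$ and $z_{-1}$ have rewards $+1$ and $-1$. All other rewards are zero. Actions affect transitions only in the walk defined next.

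**The walk.** For an integer $b\ge1$, action $a$ moves state $j$ to $j+a$ when $|j|<b$. The walk starts at $0$ and ends on reaching one of the *gates* $\pm b$, at time $\tau$. Put

$$
p_\pm(\theta)=\mathbb E_\theta\big[\gamma^\tau\mathbf 1\{\text{the gate is }\pm b\}\big].
$$

Define $c_\gamma>0$ by $\cosh c_\gamma=1/\gamma$. At $\theta=0$, the stopped process $\gamma^t\cosh(c_\gamma j_t)$ is a bounded martingale. By symmetry,

$$
p_\pm(0)=p:=\frac1{2\cosh(bc_\gamma)}.
$$

Every path to $\pm b$ has total score $\pm b$, so $p_\pm'(0)=\pm bp$. Termwise differentiation is valid because $\gamma(1+|\theta|)<1$ near zero.

For $H\ge2$, we have $1/\sqrt H\le c_\gamma\le2/\sqrt H$. This follows from $\cosh c_\gamma-1=1/(H-1)$, using $\cosh u-1\ge u^2/2$ for all $u$ and $\cosh u-1\le u^2$ for $0\le u\le\sqrt2$.

For $t\in(0,1]$, let $b(t)=\lceil\log(e/t)/c_\gamma\rceil$. With $b=b(t)$, we have $t/(2e^{1+\sqrt2})\le p\le t$. Thus

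$$
p\le t,\qquad bp\gtrsim\sqrt H\,\omega(t). \tag{14}
$$

Let $M=\lfloor K/2\rfloor$. Both families below contain a layer of states $v\in\{\pm1\}^M$. Their members are indexed by $(k,\chi)\in[M]\times\{\pm1\}$, and they share parameters $t,\epsilon\in(0,1]$. The candidates are the pairs $(\nu^*,w)$ of the $2M\le K$ members.

**Family (i).** Start in the walk with $b=b(t)$. From the gate of sign $o$, move to $v$ with probability $2^{-M}(1+\epsilon\chi ov_k)$. From $v$, move to $z_{v_k}$. The return is $\gamma^2\epsilon\chi\,(p_+(\theta)-p_-(\theta))$, so

$$
g=\chi g_0,\qquad g_0=2\gamma^2\epsilon bp\gtrsim\epsilon\sqrt H\,\omega(t).
$$

At $\theta=0$ the two gates have equal occupancy. The occupancy is therefore uniform on the layer and equal on $z_{\pm1}$. In particular, $d^\pi$ does not depend on $(k,\chi)$. Let $d^{\mathcal D}$ be $d^\pi/W$ plus mass $1-1/W$ at the state-action pair $(0,+1)$. All members then share the same ratio, which is at most $W$.

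Call the transitions out of the gates and the layer *informative*. Their total probability in the data is at most $4p/(HW)\le4t/(HW)$. Define a reference MDP in which these transitions are uniform over the layer and over $z_{\pm1}$, respectively.

**Family (ii).** Start at a state $s_{\rm in}$ with probability $t$, and otherwise at an absorbing state with reward zero. From $s_{\rm in}$, move to $v$ with probability $2^{-M}(1+\epsilon\chi v_k)$. There are two copies of the walk, labeled $o=\pm1$, each with $b=b(1)$. From $v$, move to the center of copy $v_k$. In copy $o$, the gate $\pm b$ leads to $z_{\pm o}$. Then

$$
g=\chi g_0,\qquad g_0=2\gamma^3t\epsilon bp\gtrsim\epsilon\sqrt H\,t.
$$

At $\theta=0$ both centers have value zero, so all members share the same $\nu^*$.

Here the informative transitions are those out of $s_{\rm in}$ and the layer. In the reference MDP they are uniform over the layer and over the two centers, respectively. Its occupancy $d_0$ satisfies $d^\pi\le2d_0$ for every member. Let $d^{\mathcal D}$ be $2d_0/W$ plus mass $1-2/W$ at $(z_{+1},+1)$. Every ratio is then at most $W$, and informative transitions again have probability at most $4t/(HW)$.

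**Indistinguishability.** In either family, let $P_0$ be the law of one observation from the reference MDP, using the same $d^{\mathcal D}$. Write $P_{k,\chi}=P_0(1+u_{k,\chi})$. The function $u_{k,\chi}$ vanishes on uninformative transitions. On informative transitions it equals $v_k$ times a factor of magnitude at most one. Under $P_0$, that factor is independent of $v$, which is uniform. Therefore

$$
\mathbb E_0u_{k,\chi}=0,\qquad\mathbb E_0u_{k,\chi}^2\le\frac{4t}{HW},\qquad\mathbb E_0[u_{k,\chi}u_{k',\chi}]=0\quad(k\ne k'). \tag{15}
$$

Suppose a mixture of $n$-sample laws with $\chi=+1$ and one with $\chi=-1$ are within total variation distance $1/2$. Since $|\hat g-g_0|+|\hat g+g_0|\ge2g_0$, every estimator then has risk at least $g_0/2$ on some member. We arrange this in two ways.

First take $t=1$ and $\epsilon=\min\{1,\sqrt{HW/(32n)}\}$. The laws $P_{1,+1}$ and $P_{1,-1}$ differ only on transitions into the layer, so

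$$
h^2\big(P_{1,+1}^{\otimes n},P_{1,-1}^{\otimes n}\big)\le\frac{4n}{HW}\big(\sqrt{1+\epsilon}-\sqrt{1-\epsilon}\big)^2\le\frac{8n\epsilon^2}{HW}\le\frac14.
$$

Total variation is at most $h$. In both families, the risk is therefore $\gtrsim\sqrt H\min\{1,\sqrt{HW/n}\}$.

Next take $\epsilon=1$ and $t=\min\{1,HW\log K/(48n)\}$. By (15), for either $\chi$, the chi-square divergence of $\frac1M\sum_kP_{k,\chi}^{\otimes n}$ from $P_0^{\otimes n}$ is at most

$$
\frac{e^{4nt/(HW)}-1}{M}\le\frac{K^{1/12}-1}{M}\le\frac{K-1}{12M}\le\frac14.
$$

Each mixture is thus within total variation distance $1/4$ of $P_0^{\otimes n}$. The risk is $\gtrsim\sqrt H\,\omega(HW\log K/n)$ in family (i), and $\gtrsim\sqrt H\min\{1,HW\log K/n\}$ in family (ii).

In each family, use whichever choice of $(t,\epsilon)$ gives the larger bound. This proves both statements. ∎
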